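# Lower Bounds for Reusable Influence Embeddings in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collective influence embedding replaces a social network by one short vector per user, so that seeds for many campaigns can be selected without revisiting the network. We ask how short such a representation can be when each campaign specifies which users are available as seeds. For $N$ users and $k$ seeds under the Independent Cascade model, we show that an approximation factor $\alpha\le\sqrt k$ requires $k^{1-\delta}/\alpha^2$ bits per user on directed networks. This holds for every fixed $\delta>0$ when $k$ is large and $N\ge k^{c(\delta)}$. It is nearly tight, since $O((1+k/\alpha^2)\log^3N)$ bits per user suffice on average for every $\alpha\ge2$. For all large budgets up to $N^{1-\delta}$, we show that $k^{1-\delta}$ bits per user are needed even for a factor $k^{\varepsilon(\delta)}$. The latter bound becomes $k^{1/2-\delta}$ under the in-degree weights $\min\{1,2/d_j\}$ and $k^{1/3-\delta}$ on undirected networks. The lower bounds are unconditional and apply to every encoder and every selection rule.

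**Index Terms**—Influence maximization, collective influence, network embedding, space lower bounds

## 1 Introduction

A platform that runs many viral marketing campaigns on one network would like to process that network only once. Wu *et al.* [1] propose to do this by *collective influence embedding*. Each of the $N$ users receives a vector of dimension $d\ll N$, and the algorithm CIM-ESS selects seeds from these vectors and the user degrees. They justify the cost of learning the vectors by their reuse across campaigns. They report good empirical results but leave CIM-ESS without an approximation guarantee.

Could a better learning objective, or a better selection rule, supply such a guarantee? For one fixed campaign the dimension is no obstacle, because one bit per user can mark an optimal seed set. The question has content only when the embedding is reused.

We study a mild form of reuse. The network, the objective and the budget $k$ stay fixed, and a campaign only names the users who are available as seeds. CIM-ESS can handle this by restricting its maximization to those users. We say that a scheme has *loss* $\alpha$ if, for every campaign, it attains a $1/\alpha$ fraction of the optimal influence in expectation.

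Our contributions are as follows. In each statement, $\delta>0$ is an arbitrarily small constant and $k$ is sufficiently large.

1) **The trade-off between size and loss.** If $N\ge k^{c(\delta)}$ and $\alpha\le\sqrt k$, then loss $\alpha$ on directed networks requires $k^{1-\delta}/\alpha^2$ bits per user (Theorem 1). For every $\alpha\ge2$, a sampling scheme uses $O((1+k/\alpha^2)\log^3N)$ bits per user on average (Theorem 3).

2) **Nearly linear dimension at large budgets.** For every $k\le N^{1-\delta}$, even loss $k^{\varepsilon(\delta)}$ on directed networks requires $k^{1-\delta}$ bits per user (Theorem 2). At the top of this range, the embedding must be almost as large as the adjacency matrix.

3) **Restricted networks.** For the budgets and losses in 2), we prove a bound of $k^{1/2-\delta}$ for the weights $w_{ij}=\min\{1,2/d_j\}$, which belong to the family $\Theta(1/d_j)$ used in the experiments of [1]. We also prove $k^{1/3-\delta}$ for undirected networks. We do not claim that these two exponents are optimal.

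Section 2 reviews earlier work and Section 3 defines the problem. Section 4 reduces the lower bounds to a question about bipartite graphs. Section 5 constructs these graphs and gives the matching scheme. Section 6 concludes.

## 2 Background and Related Works

Kempe *et al.* [2] formulated influence maximization and proved that its objective is submodular. Collective influence was introduced by Morone and Makse [3] and adapted to probabilistic cascades in [1]. Reverse reachable sets [4], [5] and reachability sketches [6] provide reusable summaries of a network. Our upper bound combines reverse reachable sets with a subsampling of the users.

On the negative side, Seshadhri *et al.* [7] show that certain low-dimensional inner-product models cannot reproduce triangle-rich sparse networks. Their result concerns a specific way of decoding the vectors, whereas ours allows any decoder.

The closest results concern sketches of set functions. Coverage functions have polynomial-size sketches [8], and Chierichetti *et al.* [9] give lower bounds for sketches that return all their values with small error. Kapralov *et al.* [10] use Ruzsa–Szemerédi graphs to show that $\Omega(nr)$ bits are needed to approximate all cuts of an $n$-vertex hypergraph of rank $r$ within a small constant error, for $r=n^{O(1/\log\log n)}$. Our lower bounds tolerate polynomially large approximation factors and require only one seed set, with no estimate of its value. Antonellis *et al.* [11] prove space–approximation trade-offs for maximum coverage when the query specifies the elements to be covered. Such a query changes the objective, which in our problem is known in full to the encoder.

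Several of our tools are borrowed. Hiding information in induced matchings [12] is a standard method for communication lower bounds [10], [13]. Our first construction uses the set designs of Nisan and Wigderson [14]. The second adapts the midpoint and parallelogram argument of Alon, Moitra and Sudakov [15] to a lattice obtained by the greedy method of Rogers [16]. The additional property that we need is that all other edges leaving the left side of a matching enter a set polynomially smaller than the matching. The averaging step in Lemma 1 is familiar from the area theorem for erasure channels [17].

## 3 Problem Formulation

A network is a directed graph on a set $V$ of $N$ users, with a probability $w_{ij}$ on each arc. We write $d_j$ for the in-degree of user $j$. The network is *undirected* if $w_{ij}=w_{ji}$ for all pairs.

**Definition 1. (Independent Cascade model.)** *Each arc $(i,j)$ is live independently with probability $w_{ij}$. The influence $Q(S)$ is the expected number of users reachable from $S$ along live arcs, including the users in $S$.*

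This is the live-arc form of the model, and $Q$ is monotone and submodular [2]. The budget $k$ corresponds to $qN$ in [1]. For a *candidate set* $C\subseteq V$, let
$$\mathrm{OPT}(C)=\max\{Q(S):S\subseteq C,\ |S|\le k\}.$$

**Definition 2. (Embedding scheme.)** *For given $N$ and $k$, a scheme consists of an encoder and a selector that share a random string $\omega$. For each $\omega$, the encoder maps the network to a word $\Phi$ of a prefix-free binary code. The selector receives $\Phi$ and $C$, and returns $S\subseteq C$ with $|S|\le k$. The scheme has size $b$ and loss $\alpha\ge1$ on a class of networks if*
$$\mathbb E_\omega|\Phi|\le bN\qquad\text{and}\qquad \mathbb E_\omega Q(S)\ge \mathrm{OPT}(C)/\alpha$$
*for every network in the class and every $C$.*

Neither party has a time limit, and the selector can read the representations of all users. An embedding with $d$ coordinates of $B$ bits per user, together with the degrees, has size $O(dB+\log N)$.

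**Challenges.** A selector with large loss may ignore most arcs of the network. For a lower bound, each arc must therefore matter in some campaign, although its source has many other arcs. We arrange for those other arcs to overlap almost completely among the candidates. We must then show that a short embedding cannot identify even a small fraction of the useful candidates.

## 4 From Matchings to Embedding Lower Bounds

### 4.1 Matchings With Overlapping Neighborhoods

**Definition 3. ($(s,\kappa)$-system.)** *An $(s,\kappa)$-system is a bipartite graph $(L,R,F)$ whose edge set $F$ is partitioned into matchings of size $s$, with the following property. For each matching $M$, the edges of $F\setminus M$ that share a left endpoint with $M$ have at most $\kappa$ distinct right endpoints.*

To turn a system into networks, replace each $x\in L$ by $h$ users, called its *clones*. A *link* is a pair consisting of a clone of $x$ and a vertex $y$ with $(x,y)\in F$. A vector $X\in\{0,1\}^{h|F|}$ specifies which links are present.

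For a set $S$ of clones, let $\deg_{X,S}(y)$ count the present links from $S$ to $y$. For $p\in(0,1]$, put
$$D_X(S)=\sum_{y\in R}\left(1-(1-p)^{\deg_{X,S}(y)}\right),$$
with $0^0=1$. This is the expected number of right vertices reached directly if each present link transmits independently with probability $p$.

**Definition 4. (Realization.)** *An $(h,p,W)$-realization of a system is a family of networks $G_X$ on a common user set containing the clones, such that for every $X$ and every set $S$ of clones,*
$$W D_X(S)\le Q(S)\le |S|+4W D_X(S).\tag{1}$$

In the *basic realization*, every present link is an arc of probability $p$. Each $y\in R$ is a user with arcs of probability 1 to $W-1$ private followers. Here $Q(S)=|S|+WD_X(S)$.

### 4.2 What a Selector Can Learn

Our campaigns contain many candidates whose relevant link is absent and few whose link is present. The candidate set thus leaks information about $X$. The next lemma shows that the selector still finds few present links. Entropy and mutual information are measured in bits.

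**Lemma 1.** *Let $X=(X_1,\dots,X_m)$ be independent fair bits, and let $\Phi$ be a discrete random variable. Let the coins $\beta_i\sim\mathrm{Bernoulli}(1/2)$ and $\xi_i\sim\mathrm{Bernoulli}(\gamma)$ be independent of one another and of $(X,\Phi)$. Put*
$$C=\{i:\beta_i=1\text{ and }(X_i=0\text{ or }\xi_i=1)\}.$$
*If $S\subseteq C$ is a function of $(\Phi,C)$ with $|S|\le k$, then*
$$\mathbb E\sum_{i\in S}X_i\le3\gamma k+6\gamma\, I(X;\Phi).$$

**Proof.** Let $Z_i=(\beta_j,\xi_j,\beta_jX_j)_{j\ne i}$ and $\pi_i=\Pr(X_i=1\mid\Phi,Z_i)$. Since the bits are independent, every fixed $T\subseteq[m]$ satisfies
$$\sum_{i\notin T}I(X_i;\Phi\mid X_T)\le I(X_{[m]\setminus T};\Phi\mid X_T)\le I(X;\Phi).$$
Average this over $T=\{j:\beta_j=1\}$. Each index lies outside $T$ with probability $1/2$, so
$$\sum_i I(X_i;\Phi\mid Z_i)\le2I(X;\Phi).$$
The $i$th term equals $\mathbb E[1-H_2(\pi_i)]$, where $H_2$ is binary entropy. As $1-H_2(3/4)>1/6$, we obtain
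$$\sum_i\Pr(\pi_i>3/4)\le12I(X;\Phi).$$

An index with $X_i=1$ can be selected only if $\beta_i=\xi_i=1$. This event has probability $\gamma/2$ and is independent of $\pi_i$. Hence the indices with $\pi_i>3/4$ contribute at most $6\gamma I(X;\Phi)$.

Now condition on a value of $(\Phi,Z_i)$ with $\pi_i\le3/4$. This fixes $C\setminus\{i\}$, so either $i$ is never selected, or it is selected exactly when $i\in C$. Under this conditioning,
$$\frac{\Pr(i\in C,\ X_i=1)}{\Pr(i\in C,\ X_i=0)}=\frac{\gamma\pi_i}{1-\pi_i}\le3\gamma.$$
These indices therefore contribute at most $3\gamma\sum_i\Pr(i\in S)\le3\gamma k$. □

### 4.3 The Reduction

**Lemma 2.** *Let $k\ge16$ and $A\ge256\alpha$. Suppose that an $(s,\kappa)$-system $(L,R,F)$ has an $(h,p,W)$-realization with $n\le N$ users, and that*
$$hs\ge Ak,\qquad A\kappa\le pk\le s,\qquad Wp\ge A.\tag{2}$$
*Consider the $N$-user networks that are disjoint unions of networks $G_X$ and isolated users. Every scheme with loss $\alpha$ on this class has*
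$$b\ge\frac{h|F|}{768\,\alpha n}.$$

**Proof.** Take $\lfloor N/n\rfloor\ge N/(2n)$ disjoint copies of the system and its realization, and add isolated users. The union is again an $(s,\kappa)$-system, with edge set $F'$, and (1) still holds. It suffices to prove $bN\ge h|F'|/(384\alpha)$.

Choose $X$ uniformly, and independently choose one of the $J=|F'|/s$ matchings $M$ uniformly. Each of the $hs$ clones of left endpoints of $M$ has exactly one link arising from $M$. Let $X^M$ be the bits of these links. Draw $C$ among these clones as in Lemma 1, using $X^M$ and
$$\gamma=\frac{4k}{hs}\le\frac4A.$$
The pair $(G_X,C)$ is independent of $\omega$, so $\mathbb E Q(S)\ge\mathbb E\,\mathrm{OPT}(C)/\alpha$.

*The optimum.* Let $O=\{i\in C:X_i^M=1\}$. Each of the $hs$ clones belongs to $O$ independently with probability $k/(hs)$. Define $D^M$ in the same way as $D_X$, but using only links arising from $M$. Since $pk\le s$,
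$$\mathbb E D^M(O)=s\left(1-\left(1-\frac{pk}{hs}\right)^h\right)\ge s\left(1-e^{-pk/s}\right)\ge\left(1-\frac1e\right)pk.$$
The variable $|O|$ has mean $k$ and variance at most $k$, so $\mathbb E(|O|-k)_+\le\sqrt k/2\le k/8$. Removing one clone lowers $D^M$ by at most $p$. Trimming $O$ to at most $k$ clones and applying (1) gives
$$\mathbb E\,\mathrm{OPT}(C)\ge\left(1-\frac1e-\frac18\right)Wpk\ge\frac{Wpk}2.\tag{3}$$

*The selected seeds.* By Definition 3, every $S\subseteq C$ satisfies
$$D_X(S)\le\kappa+p\sum_{i\in S}X_i^M.\tag{4}$$
Fix $\omega$. The vectors $X^M$ for different matchings are independent and the code is prefix-free, so
$$\sum_M I(X^M;\Phi)\le H(\Phi)\le\mathbb E_X|\Phi|.$$
Apply Lemma 1 for each $M$, and average over $M$ and $\omega$:
$$\mathbb E\sum_{i\in S}X_i^M\le3\gamma k+\frac{6\gamma bN}{J}=3\gamma k+\frac{24k\,bN}{h|F'|}.\tag{5}$$

Combining (1)–(5),
$$\frac1{2\alpha}\le\frac{\mathbb EQ(S)}{Wpk}\le\frac1{Wp}+\frac{4\kappa}{pk}+12\gamma+\frac{96\,bN}{h|F'|}\le\frac{53}A+\frac{96\,bN}{h|F'|}.$$
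Since $53/A\le1/(4\alpha)$, the claim follows. □

## 5 Embedding Size Versus Influence Loss

By Lemma 2, we need systems with many edges per vertex and with $\kappa$ much smaller than $s$. Our first construction makes $\kappa$ close to the left degree, but uses many vertices. Our second uses few vertices, with a smaller gap between $\kappa$ and $s$.

### 5.1 The Trade-Off at Small Budgets

**Lemma 3.** *Let $0<\eta<1$ and $a=\lceil4^{1/\eta}\rceil$. For all positive integers $r$ and $\Delta\le s=2^r$, there is an $(s,\Delta s^\eta)$-system with*
$$|L|=s^a,\qquad |R|=\Delta s,\qquad |F|=\Delta s^a.$$

**Proof.** A word in $[a]^r$ agrees in more than $\eta r$ positions with at most $2^ra^{(1-\eta)r}\le a^r/2^r$ words. We can therefore greedily choose words $c_1,\dots,c_\Delta$ with pairwise agreement at most $\eta r$. The sets
$$I_j=\{(i,c_j(i)):i\in[r]\}\subseteq[r]\times[a]$$
have size $r$ and pairwise intersections of size at most $\eta r$.

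Let $L=\{0,1\}^{[r]\times[a]}$ and $R=\{(j,z):j\in[\Delta],\ z\in\{0,1\}^{I_j}\}$. Join each $x\in L$ to $(j,x|_{I_j})$ for every $j$.

Fix $j$ and the values of $x$ outside $I_j$. The $2^r$ corresponding edges of index $j$ form a matching, and these matchings partition $F$. For $j'\ne j$, the restriction $x|_{I_{j'}}$ takes only $2^{|I_j\cap I_{j'}|}\le s^\eta$ values on the left endpoints of this matching. The other edges thus have at most $\Delta s^\eta$ right endpoints. □

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are constants $c$ and $k_0$ with the following property. If $k\ge k_0$, $N\ge k^c$ and $1\le\alpha\le\sqrt k$, then every scheme with loss $\alpha$ on directed networks has*
$$b\ge k^{1-\delta}/\alpha^2.$$
*This holds even if all arcs have probability 1 and no directed path has more than two arcs.*

**Proof.** Put $\eta=\delta/3$ and $A=\lceil256\alpha\rceil\le257\alpha$. Let $s$ be the power of two in $[k^2,2k^2)$, and let $\Delta=\lfloor k/(As^\eta)\rfloor$. For large $k$,
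$$\frac{k}{As^\eta}\ge\frac{k^{1-2\eta}}{514\alpha}\ge1,$$
because $\alpha\le\sqrt k$ and $2\eta<1/3$. Hence $1\le\Delta\le s$ and $\Delta\ge k^{1-2\eta}/(1028\alpha)$.

Take the basic realization of the system in Lemma 3 with $h=p=1$ and $W=A$. Condition (2) holds, since $s\ge k^2\ge Ak$ and $A\Delta s^\eta\le k$. The number of users is
$$n=s^a+A\Delta s\le s^a+ks\le2s^a\le k^{3a}.$$
With $c=3a$, Lemma 2 gives $b\ge\Delta/(1536\alpha)$. This is at least $k^{1-\delta}/\alpha^2$ for large $k$. □

**Remark.** The two factors of $\alpha$ have different origins. The common neighborhood must be $\alpha$ times smaller than the optimum, which limits the degree to about $k/\alpha$. The selector then needs to know only about a $1/\alpha$ fraction of the links. Section 5.3 obtains both savings on every network.

### 5.2 Large Budgets and Restricted Networks

Lemma 3 uses far more than $s$ vertices. To reach budgets near $N$, we use the fact that a thin outer shell can contain almost all lattice points of a high-dimensional ball.

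**Lemma 4.** *For every $\eta\in(0,1)$ there is $\zeta>0$ such that, for all sufficiently large $z$, there is an $(s,\kappa)$-system with exactly $s$ matchings and*
$$|L|,|R|\le z,\qquad s\ge z^{1-\eta},\qquad \kappa\le sz^{-\zeta}.$$

**Proof.** Choose an integer $m\ge6$ with $\log(m/3)/\log(19m)>1-\eta$, and put $t=\lfloor\log z/\log(19m)\rfloor$.

*The lattice.* There is a lattice $\Lambda\subset\mathbb R^t$ with minimum distance at least 1 and covering radius less than 2. To construct it, start with $\mathbb Z^t$. If the current covering radius is $\mu\ge2$, take a point at distance $\mu$ from $\Lambda$, and a point $v\in\frac12\Lambda$ within $\mu/2$ of it. Then $v$ has distance at least 1 from $\Lambda$. Thus $\Lambda\cup(\Lambda+v)$ is a lattice with minimum distance at least 1 and half the covolume. The process stops, because the covolume is always at least the volume of a ball of radius $1/2$.

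*The shell.* Let $P(\rho)=|\{u\in\Lambda:\|u\|^2\le\rho\}|$, and let $\nu$ be the volume of the unit ball divided by the covolume. Each Voronoi cell contains a ball of radius $1/2$ and lies in a ball of radius 2, both centered at its lattice point. Consequently $2^{-t}\le\nu\le2^t$, and
$$\nu(x-2)^t\le P(x^2)\le\nu(x+2)^t\qquad(x\ge2).\tag{6}$$
It follows that
$$\frac{P(9m^2)}{P(m^2)}\ge\left(\frac{3m-2}{m+2}\right)^t\ge2^t.$$
Some integer $\rho\in(m^2,9m^2]$ therefore satisfies $P(\rho)\ge2^{t/(8m^2)}P(\rho-1)$. Put
$$U=\{u\in\Lambda:\rho-1<\|u\|^2\le\rho\},\qquad s=|U|,\qquad\kappa=P(\rho-1).$$
Then $s\ge(2^{t/(8m^2)}-1)\kappa$, and (6) gives $\kappa\ge((m-2)/2)^t\ge(m/3)^t$. For large $z$, these inequalities yield $s\ge z^{1-\eta}$ and $\kappa\le sz^{-\zeta}$, with $\zeta=1/(16m^2\log_2(19m))$.

*The matchings.* For each $c\in U$, define
$$M_c=\{(2c+u,\ c+u):u\in U\}.$$
Let $L$ and $R$ be disjoint copies of the sets of first and second coordinates that occur. Both consist of lattice points of norm at most $9m$. By (6), each has at most $(18m+4)^t\le z$ elements. Each $M_c$ is a matching of size $s$. An edge $(x,y)$ determines $c=x-y$, so the matchings are edge-disjoint.

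Suppose that an edge of $M_{c'}$, with $c'\ne c$, shares a left endpoint with $M_c$. Write this endpoint as $2c'+u'=2c+u$. The right endpoint $y'=c'+u'$ satisfies $y'-c=(u+u')/2$, while $(u-u')/2=c'-c$. The parallelogram law gives
$$\|y'-c\|^2=\frac{\|u\|^2+\|u'\|^2}{2}-\|c'-c\|^2\le\rho-1.$$
Since $y'-c\in\Lambda$, there are at most $\kappa$ such endpoints. □

**Theorem 2.** *For every $\delta\in(0,1/3)$ there are $\varepsilon>0$ and $k_0$ with the following property. Let $k_0\le k\le N^{1-\delta}$ and $\alpha\le k^\varepsilon$. A scheme with loss $\alpha$ has*

1) *$b\ge k^{1-\delta}$ on directed networks;*
2) *$b\ge k^{1/2-\delta}$ on directed networks with $w_{ij}=\min\{1,2/d_j\}$ on every arc;*
3) *$b\ge k^{1/3-\delta}$ on undirected networks.*

**Proof.** Let $g\in\{1,2,3\}$ be the number of the case. Put $\eta=\delta/4$, take $\zeta$ from Lemma 4, and set
$$\varepsilon=\min\{\delta,\zeta\}/8,\qquad A=256k^\varepsilon,\qquad z=\left(\frac{k}{4A}\right)^{1/g}.$$
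For large $k$ we have $z\ge k^{1/4}$, and hence $z^\zeta\ge4A$. The system of Lemma 4 then satisfies
$$s^g\le\frac{k}{4A},\qquad\kappa\le\frac{s}{4A},\qquad |F|=s^2.\tag{7}$$
All its degrees are at most $s$, because it has $s$ matchings.

Put $h=\lceil Ak/s\rceil\le2Ak/s$ and $W=4h$. In each case we give an $(h,p,W)$-realization in the required class with
$$\frac{s}{4k}\le p\le\frac sk,\qquad n\le7hz.\tag{8}$$

*Case 1.* Use the basic realization with $p=s/k$. It has at most $5hz$ users.

*Case 2.* Let $\ell=\lfloor hs^2/(2k)\rfloor$. Since $hs^2/(2k)\ge As/2\ge2$, we have $\ell\ge\max\{2,hs^2/(4k)\}$. Make each $y\in R$ the root of a private full binary tree with $\ell$ leaves, directed toward $y$, and give $y$ its $W-1$ followers. By (7), the tree has fewer than $2\ell\le h$ vertices.

For each present link to $y$, add an arc from its clone to every leaf of this tree. Each leaf now has in-degree at most $hs$. Raise it to exactly $hs$ using arcs from a common pool of $hs$ extra users with no incoming arcs.

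Under the prescribed weights, arcs into leaves have probability $2/(hs)$, and all other arcs have probability 1. Thus each present link from a seed activates its root independently with probability
$$p=1-\left(1-\frac2{hs}\right)^\ell.$$
The number $x=2\ell/(hs)$ lies in $[s/(2k),s/k]\subseteq[0,1]$, and $x/2\le1-e^{-x}\le p\le x$. Any active tree vertex activates its root, so
$$WD_X(S)\le Q(S)\le|S|+(W+h)D_X(S).$$
There are at most $hz+5hz+hs\le7hz$ users. This proves (1) and (8).

*Case 3.* Take the basic realization with $p=s/k$, and add the reverse of each arc with the same probability. Only the upper bound in (1) needs proof.

Expose the arcs leaving $S$, and let $Y$ be the set of right vertices that they activate. Then $\mathbb E|Y|=D_X(S)$. Every active user outside $S$ is reached from $Y$ by a live simple path avoiding $S$. Such paths use no exposed arc and have no follower in their interior.

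A right vertex has at most $hs$ neighboring clones, and a clone has at most $s$ neighbors. By (7),
$$(hsp)(sp)\le2As^3/k\le1/2,\qquad hsp\le h.$$
Summing over paths, each vertex of $Y$ reaches in expectation at most 2 right vertices, including itself, and at most $2h$ clones. Counting followers as well,
$$Q(S)\le|S|+(2W+2h)D_X(S),$$
which proves (1).

*Conclusion.* In all three cases, (7) and (8) imply (2). For large $k$,
$$n\le14Ak\,z/s\le14Ak^{1+\eta}\le k^{1+\delta}\le N.$$
Each class is closed under disjoint unions and under adding isolated users. Lemma 2 therefore gives
$$b\ge\frac{s^2}{5376\,\alpha z}\ge\frac{z^{1-2\eta}}{5376\,k^\varepsilon}=\Omega\left(k^{1/g-2\eta-2\varepsilon}\right).$$
Since $2\eta+2\varepsilon\le3\delta/4$, the theorem follows. □

### 5.3 A Nearly Matching Scheme

A *reverse reachable set* (RR-set) consists of the users that reach a uniformly random user in a random live-arc graph. It meets $S$ with probability $Q(S)/N$ [4]. Our scheme stores RR-set memberships only for users who are both randomly marked and of small individual influence.

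**Theorem 3.** *For all $N\ge2$, $1\le k\le N$ and $\alpha\ge2$, there is a scheme with loss $\alpha$ on all networks and size*
$$b=O\left((1+k/\alpha^2)\log^3N\right).$$
*Its selector runs in polynomial time.*

**Proof.** If $\alpha<10$ or $k=1$, put $\lambda=1$. Otherwise put $\lambda=\min\{\alpha/5,k\}\ge2$. Let $k'=\min\{k,\lceil2k/\lambda\rceil\}$.

*Encoder.* Store $\lfloor Q(\{u\})\rfloor$ for each user $u$. Mark each user independently with probability $1/\lambda$. For each power of two $\tau\in[1,N]$, sample $\lceil c_0Nk\ln N/\tau\rceil$ independent RR-sets, where $c_0$ is a large constant.

Call $u$ *eligible at scale $\tau$* if it is marked and $Q(\{u\})\le2\tau/\lambda$. Store which users are eligible at each scale, and the indices of that scale's RR-sets that contain them. The expected number of indices per user and scale is $O(k\log N/\lambda^2)$. Each index takes $O(\log N)$ bits and there are $O(\log N)$ scales, which gives the stated size.

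*Accuracy.* Let $Q_\tau(S)$ be $N$ times the fraction of RR-sets at scale $\tau$ that meet $S$. For nonempty $S$, a Chernoff bound shows that
$$|Q_\tau(S)-Q(S)|\le0.02\left(Q(S)+\tau|S|/k\right)\tag{9}$$
fails with probability at most $2N^{-c_0|S|/7500}$. For large $c_0$, a union bound gives (9) for all $\tau$ and all $|S|\le k$ with probability at least $0.99$. This event is independent of the marks. Condition on it.

*Selector.* At each scale, greedily maximize $Q_\tau$ using at most $k'$ eligible members of $C$. Give the resulting set $S$ the score
$$\frac{Q_\tau(S)-0.02\,\tau|S|/k}{1.02}.$$
Also give each singleton in $C$ its stored rounded influence as a score. Return a set of highest score. By (9), no score exceeds the true influence.

*Loss.* Assume $C\ne\emptyset$, and write $\mathrm{OPT}=\mathrm{OPT}(C)$. Consider the scale with $\tau\le\mathrm{OPT}<2\tau$. Greedy maximization of a coverage function achieves a $1-1/e>0.63$ fraction of the optimum [18]. By (9), for every set $T$ of at most $k'$ eligible candidates, the score at this scale is at least
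$$0.6\,Q(T)-0.032\,\frac{k'}k\,\mathrm{OPT}.\tag{10}$$

If $\lambda=1$, every candidate is eligible and we can take $T$ to be optimal. The unconditional expected influence is then at least $0.99\cdot0.568\,\mathrm{OPT}\ge\mathrm{OPT}/2$.

Let $\lambda\ge2$. If some candidate has influence greater than $2\tau/\lambda$, its singleton score is at least $\mathrm{OPT}/(2\lambda)$. Otherwise all marked candidates are eligible. Order an optimal seed set, and let $T$ consist of its first $k'$ marked members, or all of them if there are fewer. By Markov's inequality, each optimal seed belongs to $T$ with probability at least $1/(2\lambda)$.

By submodularity, $Q(T)$ is at least the sum of the marginal gains that its members have in the full ordering. Hence $\mathbb EQ(T)\ge\mathrm{OPT}/(2\lambda)$. Since $k'\le3k/\lambda$, the expectation of (10) is at least $0.204\,\mathrm{OPT}/\lambda$.

After multiplication by $0.99$, both subcases give expected influence at least $\mathrm{OPT}/(5\lambda)\ge\mathrm{OPT}/\alpha$. □

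### 5.4 A Summary of Sections 4 and 5

The three theorems give the following picture.

**Corollary 1.** *On directed networks, the following hold as $N\to\infty$.*

1) *If $(\log N)^{\omega(1)}\le k\le N^{o(1)}$ and $2\le\alpha\le\sqrt k$, the optimal size for loss $\alpha$ is $k^{1\pm o(1)}/\alpha^2$. In particular, the best loss at polylogarithmic size is $k^{1/2\pm o(1)}$.*
2) *If $(\log N)^{\omega(1)}\le k\le N^{1-\Omega(1)}$, the optimal size for any fixed loss $\alpha\ge2$ is $k^{1\pm o(1)}$.*
3) *For each fixed $\delta\in(0,1)$, a scheme that stores at most $N^{1-\delta}$ coordinates of $N^{o(1)}$ bits per user has loss $N^{\Omega(1)}$ at budget $k=\lfloor N^{1-\delta/3}\rfloor$.*

**Proof.** For the first two parts, $\log^3N=k^{o(1)}$. Combine Theorem 3 with Theorems 1 and 2, respectively, for arbitrarily small fixed $\delta$. For the third, apply Theorem 2 with $\delta/3$. Loss at most $k^\varepsilon$ requires $b\ge k^{1-\delta/3}\ge N^{1-2\delta/3}$, which exceeds the available size. □

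**Remark.** The lower bounds also apply to influence estimation, where no candidate set is given. Suppose that, with probability at least $1/2$, an embedding yields estimates in $[Q(S)/\alpha,Q(S)]$ simultaneously for all $|S|\le k$. Maximizing these estimates over subsets of $C$ gives a scheme of the same size with loss $2\alpha$.

## 6 Conclusion

We have shown that a reusable influence embedding cannot combine small dimension with a good worst-case guarantee once the seed budget is large. For directed networks and $(\log N)^{\omega(1)}\le k\le N^{o(1)}$, loss $2\le\alpha\le\sqrt k$ costs $k^{1\pm o(1)}/\alpha^2$ bits per user. For constant loss, the nearly linear dependence on $k$ persists up to $k=N^{1-\delta}$.

These bounds concern finite-precision embeddings reused with different candidate sets, so they do not contradict the single-campaign experiments in [1]. We leave open the full trade-off for polynomial loss when $k$ is close to $N$, the optimal exponents for the two restricted classes, and the case $w_{ij}=1/d_j$.

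## References

[1] X. Wu, L. Fu, S. Wang, B. Jiang, X. Wang, and G. Chen, "Collective influence maximization in mobile social networks," *IEEE Trans. Mobile Comput.*, 2023, doi: 10.1109/TMC.2021.3092434.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] F. Morone and H. Makse, "Influence maximization in complex networks through optimal percolation," *Nature*, vol. 524, 2015.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[5] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *Proc. SIGMOD*, 2015.

[6] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck, "Sketch-based influence maximization and computation: Scaling up with guarantees," in *Proc. CIKM*, 2014.

[7] C. Seshadhri, A. Sharma, A. Stolman, and A. Goel, "The impossibility of low-rank representations for triangle-rich complex networks," *Proc. Nat. Acad. Sci. USA*, vol. 117, 2020.

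[8] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, "Sketching valuation functions," in *Proc. SODA*, 2012.

[9] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins, "Sketching intersection profiles: A simple proof and three applications," arXiv:2606.13182, 2026.

[10] M. Kapralov, R. Krauthgamer, J. Tardos, and Y. Yoshida, "Towards tight bounds for spectral sparsification of hypergraphs," in *Proc. STOC*, 2021.

[11] I. Antonellis, A. Das Sarma, and S. Dughmi, "Succinct coverage oracles," arXiv:0912.2404, 2009.

[12] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[13] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.

[14] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

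[15] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012.

[16] C. A. Rogers, "A note on coverings and packings," *J. London Math. Soc.*, vol. 25, 1950.

[17] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[18] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.
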